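# The Memory Cost of Asymptotically Optimal Semi-Supervised Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When a discriminative model is misspecified, knowing the distribution of the inputs lowers the asymptotic risk. We determine how much of this gain survives when the labeled data are read in $k$ passes with $M$ bits of memory. We consider log-linear models of fixed dimension with bounded nondegenerate features, $d\to\infty$ inputs of comparable probabilities, label probabilities bounded away from zero, and $n\gg d$ labels. Suppose that $M\gg\log n$ and $kM/D\to R$, where $D$ is a number of degrees of freedom that equals $d$ for logistic regression. Then the largest fraction of the gain that can be guaranteed is exactly $1-4^{-R}$. The lower bound holds for all algorithms, however fast $n$ grows. When $kM=o(d)$, the whole gain can be lost even on problems with small Bayes error, where it amounts to an arbitrarily large factor.

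## 1. Introduction

Unlabeled data are usually far cheaper than labeled data, so it is natural to ask what a learner gains from knowing the marginal distribution $q$ of the inputs. For discriminative models on a finite input set, Sokolovska et al. (2008) gave a precise answer. The excess logarithmic risk of maximum likelihood behaves as $v/(2n)$. Weighting each observation by the ratio of the true to the empirical frequency of its input reduces this to $v^s/(2n)$, which is asymptotically optimal. The gain $v-v^s$ comes from misspecification, and it is most significant when the Bayes error is small.

The weighted criterion is as easy to write down as the likelihood, and the input set may have any finite size $d$. The two methods nevertheless differ in one resource. Averaged stochastic gradient descent matches the asymptotic variance of maximum likelihood while storing two parameter vectors (Polyak & Juditsky, 1992), whereas the weights need $d$ counters. Later methods replace the counters by a density ratio (Kawakita & Kanamori, 2013) or by a regression function (Zhang et al., 2019; Xu et al., 2025). To be fully efficient, they too fit an auxiliary object much larger than the model. One may hope that a better algorithm would avoid this.

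The known obstructions do not rule this out. Robins and Ritov (1997) and Mou et al. (2022) show, in closely related missing data problems, that the efficiency bound is out of reach when the sample is too small to learn the regression function. That difficulty disappears when $n\gg d$. Lower bounds for learning with limited memory (Raz, 2016; Sharan et al., 2019; Quan & Lin, 2022; see Berg et al., 2023, for a survey) mostly concern orders of magnitude. Here the rate $1/n$ is attainable with $O(\log n)$ bits, and only the constant is at stake.

In this paper, we show that the hope is unfounded, and we find the exact trade-off for log-linear models under the regularity conditions of Section 2.2. For logistic regression, each bit of memory per possible input removes three quarters of the remaining gap to $v^s$, and no algorithm can guarantee more. Provided that $M\gg\log n$, passes and memory matter only through their product. To our knowledge, no memory lower bound was previously known for this gain.

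Section 2 states the results, first in a simple case and then in general. Section 3 applies them to the situations studied by Sokolovska et al. The proofs are in the Appendix.

## 2. Semi-Supervised Estimation with Limited Memory

We observe $n$ i.i.d. pairs $(X_i,Y_i)$ with distribution $q(x)\eta(y|x)$ on a finite set $\mathcal X\times\mathcal Y$. The marginal $q$ is known and $d=|\mathcal X|$.

A *$(k,M)$-estimator* reads the sample $k$ times in the same order and keeps a state in $\{0,1\}^M$. Each new state is an arbitrary function of the previous state and the current observation. The estimate is a function of the final state. These functions may depend on $q$, on the model, on the current position and pass, and on a random seed. In particular, storing $q$ is free and computation is unrestricted.

All limits are taken along a sequence of problems with
$$d\to\infty,\qquad n/d\to\infty,$$
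and $k$ and $M$ may depend on $d$. We write $|z|_B^2=z^\top Bz$. Entropy $\mathsf H$, mutual information $\mathsf I$ and relative entropy $\mathsf{KL}$ are measured in bits.

### 2.1. Preliminary: Estimating a Proportion

We begin with an informal discussion. Let $q$ be uniform and $\mathcal Y=\{0,1\}$, and consider estimating $\mu=\mathrm P(Y=1)$. If $N_x$ is the number of occurrences of $x$, the error of the sample mean is
$$\frac1n\sum_{i=1}^n\{Y_i-\eta(1|X_i)\}+\sum_x\Big(\frac{N_x}{n}-q(x)\Big)\eta(1|x).$$
The semi-supervised gain consists in removing the second term, which is an inner product of two vectors of dimension $d$.

One way to do so is to learn an approximation $f$ of $\eta(1|\cdot)$ from a small part of the sample, and then to average $Y_i-f(X_i)+\mathrm E_qf$ over the rest. A description of $f$ with $Rd$ bits can reduce the variance of the second term by the factor $4^{-R}$.

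An algorithm might instead spend its memory on the counts, or on a joint summary of counts and labels. The main step of our proof shows that this does not help in the worst case. A memory of $O(d)$ bits cannot be informative about the counts at every time scale. At a scale where the counts are forgotten, the inner product can be corrected only to the extent that $\eta$ is stored.

### 2.2. General Log-Linear Model

Let $g_\theta(y|x)\propto\exp\{\theta^\top\phi(x,y)\}$ with $\theta\in\mathbb R^p$. Let $F_x$ be the covariance matrix of $\phi(x,Y)$ for $Y$ uniform on $\mathcal Y$. Throughout, $p$, $\mathcal Y$, a constant $C_0$ and $\varepsilon\in(0,1/|\mathcal Y|)$ are fixed, and we assume the following.

* **(A1)** $|\phi(x,y)|\le C_0$ and $1/(C_0d)\le q(x)\le C_0/d$ for all $x,y$.
* **(A2)** Each $F_x$ is nonzero, its nonzero eigenvalues are at least $1/C_0$, and $\mathrm E_qF_X\succeq \mathrm{Id}/C_0$.

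The unknown $\eta$ ranges over $\mathcal C=\{\eta:\eta(y|x)\ge\varepsilon\text{ for all }x,y\}$. The number of degrees of freedom is
$$D=\sum_x\operatorname{rank}F_x,\qquad d\le D\le pd .$$

Write $\phi_\eta(x)=\sum_y\eta(y|x)\phi(x,y)$, and $\phi_\theta$ when $\eta=g_\theta$. The logarithmic risk is
$$\mathcal L(\theta)=A(\theta)-\theta^\top\mu(\eta),\qquad A(\theta)=\mathrm E_q\ln\sum_ye^{\theta^\top\phi(X,y)},\qquad\mu(\eta)=\mathrm E_q\phi_\eta .$$
Let $\theta_\star=\theta_\star(\eta)$ be its minimizer, and set
$$J(\theta)=\nabla^2A(\theta),\qquad H(\eta)=\mathrm E_q\operatorname{Cov}_\eta(\phi\,|\,X),\qquad\|f\|_\theta^2=\mathrm E_q|f(X)|^2_{J(\theta)^{-1}} .$$
We measure performance by $\mathcal R(\hat\theta,\eta)=2n\,\mathrm E[\mathcal L(\hat\theta)-\mathcal L(\theta_\star)]$. The semi-supervised and supervised constants in Corollary 2 of Sokolovska et al. (2008) are, respectively,
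$$v^s(\eta)=\operatorname{tr}\{H(\eta)J(\theta_\star)^{-1}\},\qquad v(\eta)=v^s(\eta)+\|\phi_\eta-\phi_{\theta_\star}\|^2_{\theta_\star}.$$

**Theorem 1** *Assume (A1)–(A2) and let $0\le R<\infty$.*

*(i) If $\limsup kM/D\le R$, then for every sequence of $(k,M)$-estimators and every $\rho<4^{-R}$,*
$$\liminf\ \sup_{\eta\in\mathcal C}\big\{\mathcal R(\hat\theta,\eta)-v^s(\eta)-\rho\,[v(\eta)-v^s(\eta)]\big\}>0 .$$

*(ii) If $\liminf kM/D\ge R$ and $M/\log n\to\infty$, some sequence of $(k,M)$-estimators satisfies*
$$\limsup\ \sup_{\eta\in\mathcal C}\big\{\mathcal R(\hat\theta,\eta)-v^s(\eta)-4^{-R}[v(\eta)-v^s(\eta)]\big\}\le0 .$$

*In particular, when $M/\log n\to\infty$, the constant $v^s$ is attainable uniformly on $\mathcal C$ if and only if $kM/d\to\infty$.*

The factor $4^{-R}$ is familiar from problems in which a high-dimensional estimate must itself be stored (Zhu & Lafferty, 2014). Here the estimate fits in $O(\log n)$ bits, and the estimator is never asked to describe $\eta$.

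Part (i) follows from a bound for general priors near the model. To exclude superefficiency, let $\mathcal R^{\rm loc}(\hat\theta,\eta)$ be the supremum of $\mathcal R(\hat\theta,\eta')$ over the conditional distributions $\eta'$ with $\|\eta'-\eta\|_\infty\le n^{-1/4}$. Given a prior on $\eta$ and a point $\theta_0$, define the distortion-rate function
$$\Delta(K)=\inf\big\{\mathrm E\|\phi_\eta-f\|_{\theta_0}^2:\ \mathsf I(\eta;f)\le K\big\},$$
where $f:\mathcal X\to\mathbb R^p$ is random and jointly distributed with $\eta$.

**Theorem 2** *Assume (A1)–(A2), and fix $\theta_0$, $R<\infty$ and $\zeta\in(0,1)$. There is $a_0>0$ such that the following holds for each fixed $a\in(0,a_0]$. Take any priors on $\mathcal C$ under which $\|\eta-g_{\theta_0}\|_\infty\le a$ almost surely and $\theta_\star(\eta)\to\theta_0$ in probability. If $kM\le Rd$, every sequence of $(k,M)$-estimators satisfies*
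$$\mathrm E\,\mathcal R^{\rm loc}(\hat\theta,\eta)\ \ge\ \mathrm E\,v^s(\eta)+\Delta(kM+\zeta d)-\zeta a^2-o(1).$$

The distributions that witness Theorem 1(i) are thus mildly misspecified, by an amount that does not shrink with $d$ or $n$. For sublinear memory, we obtain an exact answer under strong misspecification as well.

**Theorem 3** *Assume (A1)–(A2). Take any priors on $\mathcal C$ under which the distributions $\eta(\cdot|x)$, $x\in\mathcal X$, are independent, and let $\bar\eta=\mathrm E\eta$. If $kM=o(d)$, every sequence of $(k,M)$-estimators satisfies*
$$\mathrm E\,\mathcal R^{\rm loc}(\hat\theta,\eta)\ge v^s(\bar\eta)-o(1).$$
*A one-pass estimator with $O(\log n)$ bits, depending on $\bar\eta$, attains this value. If $\bar\eta=g_{\theta_0}$ for some $\theta_0$, then $v^s(\bar\eta)=p$ and $v(\eta)\to p$ in probability, so the bound is the supervised constant.*

In other words, a learner with $kM=o(d)$ has to treat the variation of $\eta$ around $\bar\eta$ as label noise, however often it sees each input.

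### 2.3. Application to Logistic Regression

Let $\mathcal X\subset\mathbb R^p$, $\mathcal Y=\{0,1\}$ and $\phi(x,y)=yx$. Then $F_x=xx^\top/4$ and $D=d$. Assumption (A2) asks that $|x|$ and the eigenvalues of $\mathrm E_q[XX^\top]$ be bounded away from zero. When $kM/d\to R$ and $M/\log n\to\infty$, the guarantee of Theorem 1 reads
$$\mathrm E_q\Big[\Big(\eta(1|X)\eta(0|X)+4^{-R}\{\eta(1|X)-g_{\theta_\star}(1|X)\}^2\Big)\,X^\top J(\theta_\star)^{-1}X\Big],$$
and $4^{-R}$ cannot be replaced by a smaller constant. In one pass, one bit per input secures 75% of the gain, while one bit per hundred inputs secures less than 1.4%.

## 3. Examples

### 3.1. Small Bayes Error

In logistic regression, fix $\theta_0$ and a sufficiently small $\varepsilon$. Draw the values $\eta(1|x)\in\{\varepsilon,1-\varepsilon\}$ independently, with means $g_{\theta_0}(1|x)$. The Bayes error is $\varepsilon$, and
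$$\mathrm E\,v^s(\eta)=\varepsilon(1-\varepsilon)\,\mathrm E_q[X^\top J(\theta_0)^{-1}X]+o(1).$$
With unrestricted memory, the scaled risk is therefore $O(\varepsilon)$. By Theorem 3, every estimator with $kM=o(d)$ has average local risk at least $p-o(1)$. The whole gain, a factor of order $1/\varepsilon$, is lost.

### 3.2. Flipped Labels and Clustering

Sokolovska et al. produce misspecification by flipping the labels of a few inputs of a logistic model $g_\beta$. Consider the variant in which each input is flipped independently with probability $\omega$. Then $H(\eta)$ does not depend on the flips, and
$$H(\bar\eta)=H(\eta)+\omega(1-\omega)\,\mathrm E_q\big[\{2g_\beta(1|X)-1\}^2XX^\top\big].$$
By Theorem 3, the contribution of the second term cannot be removed when $kM=o(d)$.

For large input sets, the same authors suggest keeping counts for $c$ clusters learned from unlabeled data. Any implementation with $k$ passes and $O(c\log n)$ bits is subject to this bound when $kc\log n=o(d)$, whatever the clusters.

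## 4. Conclusion

The semi-supervised efficiency bound has a memory cost that is governed by the number of inputs, even when the number of parameters is fixed. For log-linear models under (A1)–(A2), with $n\gg d$ and $M\gg\log n$, the fraction of the gain that can be guaranteed on $\mathcal C$ is asymptotically $1-4^{-kM/D}$. This is a uniform statement, and particular conditional distributions may be cheaper to exploit. The exact trade-off for a given strongly misspecified prior, when $kM$ is proportional to $d$, is not settled here. Neither is the case of very uneven marginals.

## Appendix: Proofs

The letter $C$ denotes constants that do not depend on $d$, and $\log$ is in base 2.

### A.1. Elementary facts

The following facts hold uniformly over $\eta\ge\varepsilon/2$.

Let $o_x$ be the oscillation of $y\mapsto\theta^\top\phi(x,y)$. Then $\mathcal L(\theta)\ge(\varepsilon/2)\mathrm E_qo_X$ and $\theta^\top F_x\theta\le 2C_0|\theta|o_x$. Hence $\mathcal L(\theta)\ge|\theta|/C$ by (A2). Since $\mathcal L(0)=\ln|\mathcal Y|$, we have $|\theta_\star|\le C_1$ for a constant $C_1$.

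The ratio $g_\theta/g_{\theta'}$ is at most $e^{C|\theta-\theta'|}$, so
$$J(\theta)\preceq e^{C|\theta-\theta'|}J(\theta').\tag{1}$$
As $J(0)=\mathrm E_qF_X$, both $J$ and $J^{-1}$ are bounded on bounded sets. Since $\nabla A(\theta_\star)=\mu$, the point $\theta_\star$ is Lipschitz in $\mu$, and $v$ and $v^s$ are bounded and Lipschitz in $\eta$ for the supremum norm.

Finally, if the distributions $\eta(\cdot|x)$ are independent, $\mu(\eta)$ has variance $O(1/d)$. Thus $\theta_\star(\eta)-\theta_\star(\bar\eta)\to0$ in probability.

### A.2. What a stream forgets

Let $\eta$ be random, with $\eta\ge\alpha\nu$ almost surely, where $\alpha\in(0,1)$ and $\nu$ is a nonrandom conditional distribution. We generate the sample as follows.

* Given $\eta$, the $W_i$ are i.i.d. Each equals a blank symbol $\circ$ with probability $\alpha$, and equals $(x,y)$ with probability $q(x)(\eta-\alpha\nu)(y|x)$.
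* The $V_i$ are i.i.d. with law $q\nu$, independent of $(\eta,W)$.
* $(X_i,Y_i)$ equals $V_i$ if $W_i=\circ$, and equals $W_i$ otherwise.

Let $u,m:\mathcal X\times\mathcal Y\to\mathbb R^p$, where $u$ is nonrandom and $m$ is determined by $\eta$, with $|m(x,y)|\le b$ for some $b>0$. Set
$$\Xi=\sum_{i:W_i=\circ}(u+m)(V_i),\qquad\Delta_m(K)=\inf\{\mathrm E\|m-\hat m\|^2:\mathsf I(\eta;\hat m)\le K\},$$
where $\|\cdot\|$ is the norm of $L^2(q\nu)$. Let $T$ be the final state of a deterministic $(k,M)$-estimator, and put $K=kM$.

**Lemma 4** *For all $\zeta\in(0,1)$ and $R<\infty$ there is $\beta>0$ with the following property. Suppose that either (a) $K\le Rd$ and $1-\alpha\le\beta$, or (b) $K=o(d)$. Then, for large $d$,*
$$\mathrm E\operatorname{tr}\operatorname{Cov}(\Xi\,|\,T,W,\eta)\ge n\{\alpha\Delta_m(K+\zeta d)-\zeta b^2\}.$$
*The threshold on $d$ does not depend on the prior, $\nu$, $\alpha$, $u$, $m$ or the estimator.*

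The proof borrows three ideas. That an inner product stays spread out on a large rectangle is the basis of the Gap-Hamming lower bound (Chakrabarti & Regev, 2012). Hadar et al. (2019) use shared randomness to reduce to independent inputs when bounding the Fisher information of a transcript. Summing the information held by a memory state over time scales is a device used by Braverman and Zamir (2025).

*Proof.* Let $L_j=\lceil\lambda d\rceil Q^j$ for $0\le j\le j_0$. The constants $\lambda\in(0,1]$ and the integers $Q\ge2$ and $j_0\ge1$ are chosen in Step 5.

**Step 1: choice of a time scale.** Let $S_\tau\in\{0,1\}^K$ list the states held just after position $\tau$ in the $k$ passes, with $S_0$ listing the states at the start of each pass. Define
$$h_\tau(L)=\mathsf H\big(S_\tau\,\big|\,W,\ (V_i)_{i\notin(\tau-L,\tau]}\big).$$
This is nondecreasing in $L$ and lies in $[0,K]$. Hence, for some $j\ge1$, the average of $h_\tau(L_j)-h_\tau(L_{j-1})$ over $\tau\in[L_{j_0},n]$ is at most $K/j_0$.

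Put $L=L_j$ and $L'=L/Q$. The same bound holds for the average over some residue class $\mathcal T$ modulo $L$ in this range. The *blocks* $(\tau-L,\tau]$, $\tau\in\mathcal T$, are consecutive and cover all but at most $2L_{j_0}$ positions.

**Step 2: reduction to one block.** Cut the sample into the blocks and the two leftover intervals. Let $\mathcal S$ list the $S_\tau$ at all their endpoints, including $0$ and $n$. It determines $T$.

A feasible value of $\mathcal S$ occurs exactly when each interval, in each pass, drives its prescribed incoming state to its prescribed outgoing state. Given $W$, this imposes a separate condition on the $V_i$ of each interval. So, given $(\mathcal S,W,\eta)$, the intervals are independent, and the law of the $V_i$ in the block ending at $\tau$ depends only on
$$G=\big(S_{\tau-L},\,S_\tau,\,(W_i)_{\tau-L<i\le\tau}\big).$$

Let $N$, indexed by $\mathcal X\times\mathcal Y$, count the values of $V_i$ at the blank positions of this block. Put $\Sigma_N=\operatorname{Cov}(N|G)$ and $\Sigma_m=\operatorname{Cov}(m|G)$, viewing $m$ as a vector of dimension $d|\mathcal Y|p$. The block contributes $(u+m)^\top(\Sigma_N\otimes\mathrm{Id}_p)(u+m)$ to $\operatorname{tr}\operatorname{Cov}(\Xi|\mathcal S,W,\eta)$. We average this given $G$. Since further conditioning decreases the expected variance,
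$$\mathrm E\operatorname{tr}\operatorname{Cov}(\Xi|T,W,\eta)\ge\sum_{\tau\in\mathcal T}\mathrm E\operatorname{tr}\{(\Sigma_N\otimes\mathrm{Id}_p)\Sigma_m\}.\tag{2}$$

**Step 3: the counts are forgotten.** Let $N^\circ$ be the part of $N$ that comes from $(\tau-L,\tau-L']$. Let $P$ be the law of independent Poisson variables with the same means as $N^\circ$. Its covariance matrix is $\Lambda=\alpha(L-L')\operatorname{diag}(q\nu)$.

Given $W$, the law of $N^\circ$ is $P$ conditioned on its total being $l$, the number of blanks in that interval. The relative entropy of this law with respect to $P$ is minus the logarithm of the Poisson probability of $l$. By Stirling's bound, this is at most $C\{(l-\mathrm El)^2/\mathrm El+\log L\}$, which has mean $O(\log d)$.

Let $V_{\rm out}$ denote the $V_i$ outside the block. The triple $(S_\tau,W,V_{\rm out})$ determines $G$. Indeed, the state entering the block in the first pass depends only on earlier data. In each later pass, it is obtained by running the estimator from the state that left the block in the preceding pass. By convexity and the chain rule,
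$$\begin{aligned}\mathrm E\,\mathsf{KL}\big(\mathrm{law}(N^\circ|G)\,\|\,P\big)&\le\mathsf I(N^\circ;S_\tau|W,V_{\rm out})+O(\log d)\\&\le h_\tau(L)-h_\tau(L')+O(\log d)=:\kappa_\tau .\end{aligned}$$

Marton's inequality (Marton, 1996) states that any law can be coupled with a product law on $r$ coordinates so that the expected number of differing coordinates is at most $\sqrt{r\,\mathsf{KL}/2}$. We apply it for each value of $G$. This gives $N'\sim P$, independent of $G$, which differs from $N^\circ$ in at most $C\sqrt{d\kappa_\tau}$ coordinates on average.

Unconditionally, corresponding coordinates of $N^\circ$ and $N'$ are binomial and Poisson with a common mean of at most $CL/d$. As $L/d\ge\lambda$, their fourth central moments are at most $C(L/d)^2/\lambda$. The Cauchy–Schwarz inequality gives
$$\mathrm E|N^\circ-N'|^2\le\Big(\frac{CL^2}{d\lambda}\Big)^{1/2}(Cd\kappa_\tau)^{1/4}\le CL\lambda^{-1/2}(\kappa_\tau/d)^{1/4}.$$
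Also $\operatorname{tr}\operatorname{Cov}(N-N^\circ)\le L'$. Hence $N=N'+\Gamma$ up to an additive constant, where
$$\mathrm E|\Gamma|^2\le Le_\tau,\qquad e_\tau=C\lambda^{-1/2}(\kappa_\tau/d)^{1/4}+2/Q,$$
and this last $C$ depends only on $C_0$ and $|\mathcal Y|$. Now expand $\operatorname{Cov}(N'+\Gamma|G)$. The nuclear norm satisfies $\|zz'^\top\|_*=|z||z'|$, and $\operatorname{tr}\Lambda\le L$, so
$$\mathrm E\|\Sigma_N-\Lambda\|_*\le L(2\sqrt{e_\tau}+e_\tau).\tag{3}$$

**Step 4: little is known about $\eta$.** The variable $G$ is a function of $S_{\tau-L}$ and of the $(V_i,W_i)$ in the block. Among the latter, everything except the labels at nonblank positions is jointly independent of $\eta$. Therefore
$$\mathsf I(\eta;G)\le K+(1-\alpha)L\log|\mathcal Y|\le K+\zeta d/2,\tag{4}$$
where Step 5 will ensure the last inequality.

To use (3), we must truncate $\Sigma_m$. Let $(\sigma_r,w_r)$ be its eigenvalues and orthonormal eigenvectors, and let $c=2|\mathcal Y|b^2/\zeta$. Define $\tilde\Sigma$ by replacing each $\sigma_r$ with $\min(\sigma_r,c)$.

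For each $\sigma_r>c$, reveal $w_r^\top m$ plus independent Gaussian noise of variance $(1/c-1/\sigma_r)^{-1}$. Call these observations $O$. Given $G$, the best affine predictor $\hat m$ of $m$ from $O$ has a centered error with covariance $\tilde\Sigma$. The capacity formula for the Gaussian channel gives
$$\mathsf I(\eta;O|G)\le\mathrm E\sum_{\sigma_r>c}\tfrac12\log(\sigma_r/c)\le\mathrm E\operatorname{tr}\Sigma_m/c\le\zeta d/2 .$$
Together with (4), this yields $\mathsf I(\eta;\hat m)\le K+\zeta d$. Thus
$$\mathrm E\operatorname{tr}\{(\Lambda\otimes\mathrm{Id}_p)\tilde\Sigma\}=\alpha(L-L')\,\mathrm E\|m-\hat m\|^2\ge\alpha(L-L')\Delta_m(K+\zeta d).$$
Since $\tilde\Sigma\preceq\Sigma_m$ and $0\preceq\tilde\Sigma\preceq c\,\mathrm{Id}$, it follows from (3) that the term of index $\tau$ in (2) is at least
$$L\big\{\alpha(1-1/Q)\Delta_m(K+\zeta d)-cp(2\sqrt{e_\tau}+e_\tau)\big\}.$$

**Step 5: choice of constants.** We sum over $\mathcal T$, using concavity and $\Delta_m\le b^2$. The right side of (2) is then at least
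$$n\alpha\Delta_m(K+\zeta d)-nb^2\Big\{\frac1Q+\frac{2L_{j_0}}n+\frac{2p|\mathcal Y|}{\zeta}(2\sqrt{\bar e}+\bar e)\Big\},$$
where
$$\bar e=C\lambda^{-1/2}\Big(\frac K{j_0d}+o(1)\Big)^{1/4}+\frac2Q .$$
Note that $L_{j_0}/n\to0$. Choose $Q$ so large that the expression in braces is eventually below $\zeta$ whenever $\bar e\le3/Q$.

In case (a), take $\lambda=1$, then $j_0$ large in terms of $R$ and $Q$, and then $\beta=\zeta/(2Q^{j_0}\log|\mathcal Y|)$. In case (b), take $j_0=1$ and $\lambda=\zeta/(4Q\log|\mathcal Y|)$. In both cases, $\bar e\le3/Q$ and (4) hold for large $d$. ∎

### A.3. From Fisher information to risk

Consider priors on $\mathcal C$ and a bounded sequence $\theta_0$ such that $\theta_\star(\eta)-\theta_0\to0$ in probability. Put $J_0=J(\theta_0)$. Let $\eta_t$, for $t\in\mathbb R^p$ with $|t|\le n^{-1/3}$, be smooth paths of conditional distributions with $\eta_0=\eta$ and $|\nabla_t\eta_t(y|x)|\le C$. Their score is
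$$Z=\sum_i\nabla_t\ln\eta_t(Y_i|X_i).$$

Draw $t$ independently of $\eta$ from a smooth density $w$ supported in this ball, with Fisher information $O(n^{2/3})$. For large $d$, we have $\eta_t\ge\varepsilon/2$ and $\mathrm E\mathcal R^{\rm loc}(\hat\theta,\eta)\ge\mathrm E\mathcal R(\hat\theta,\eta_t)$. We only bound this last average, so we may fix the random seed and assume that the estimator is deterministic. The next lemma is a form of the van Trees inequality (Gill & Levit, 1995).

**Lemma 5** *In this setting,*
$$\mathrm E\,\mathcal R(\hat\theta,\eta_t)\ge2\,\mathrm E\operatorname{tr}\{J_0^{-1}\nabla_t\mu(\eta_t)\}-\frac1n\mathrm E\big|\mathrm E[Z|T,\eta,t]\big|_{J_0^{-1}}^2-o(1).$$

*Proof.* Choose $\delta\to0$ so that, with probability tending to one, all the points $\theta_t=\theta_\star(\eta_t)$ lie in the ball $\{|\theta-\theta_0|_{J_0}\le\delta\}$. Fix such an $\eta$. Let $\tilde\theta$ be the $J_0$-projection of $\hat\theta$ on this ball, and put $\tilde\mu=\nabla A(\tilde\theta)$. By convexity and (1), twice the excess risk under $\eta_t$ is at least
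$$(1-o(1))\min\{|\hat\theta-\theta_t|_{J_0},2\delta\}^2\ge(1-o(1))|\tilde\theta-\theta_t|_{J_0}^2\ge(1-o(1))|\tilde\mu-\mu(\eta_t)|^2_{J_0^{-1}}.$$

The score of the joint law of $(T,t)$ is $Z'=\mathrm E[Z|T,\eta,t]+\nabla\ln w(t)$, and its two terms are orthogonal. Given $\eta$, integration by parts shows that $(\tilde\mu-\mu(\eta_t))Z'^\top$ and $\nabla_t\mu(\eta_t)$ have the same mean. We now take expectations in
$$n|\tilde\mu-\mu(\eta_t)|^2_{J_0^{-1}}\ge2(\tilde\mu-\mu(\eta_t))^\top J_0^{-1}Z'-\tfrac1n|Z'|^2_{J_0^{-1}}.$$
The term in $w$ contributes $O(n^{-1/3})$. For the exceptional $\eta$, the risk is nonnegative and the claimed lower bound is at most $C$, so they cost $o(1)$. ∎

### A.4. Proof of Theorem 2

Take $\eta_t(y|x)\propto\eta(y|x)e^{t^\top\phi(x,y)}$. Then
$$Z=\sum_i\{\phi(X_i,Y_i)-\phi_{\eta_t}(X_i)\},\qquad\nabla_t\mu(\eta_t)=H(\eta_t)=\tfrac1n\operatorname{Cov}(Z|\eta,t).$$
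Lemma 5 and the variance decomposition give
$$\mathrm E\mathcal R(\hat\theta,\eta_t)\ge\mathrm Ev^s(\eta)+\tfrac1n\mathrm E\operatorname{tr}\operatorname{Cov}(J_0^{-1/2}Z\,|\,T,\eta,t)-o(1).\tag{5}$$

For each fixed $t$, apply Lemma 4(a) to $\eta_t$, with an accuracy $\zeta'\le\zeta$ and
$$\nu=g_{\theta_0},\quad\alpha=1-C_2a,\quad u=J_0^{-1/2}(\phi-\phi_{\theta_0}),\quad m=J_0^{-1/2}(\phi_{\theta_0}-\phi_{\eta_t}),\quad b=C_2a .$$
For a suitable constant $C_2$ that does not depend on $a$ or $\zeta'$, the hypotheses hold when $a$ is small and $d$ is large.

Given $(W,\eta)$, the difference $J_0^{-1/2}Z-\Xi$ is constant. The map $\eta\mapsto\eta_t$ is one-to-one and moves $\phi_\eta$ by $O(|t|)$, so $\Delta_m=\Delta+o(1)$ uniformly. The second term of (5) is therefore at least
$$\Delta(K+\zeta d)-C_2^3a^3-\zeta'C_2^2a^2-o(1).$$
Choose $\zeta'\le\zeta/(2C_2^2)$, and then $a_0$ small enough. ∎

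### A.5. Proof of Theorem 1(i)

Take $\theta_0=0$, so that $g_{\theta_0}$ is uniform. Let the columns of $U_x$ form an orthonormal basis of $J_0^{-1/2}\operatorname{range}F_x$.

Let $\xi=(\xi_x)_x\in\mathbb R^D$ have i.i.d. bounded centered coordinates with variance one and differential entropy $\frac12\log(2\pi e\gamma)$. Rescaled truncated Gaussians allow $\gamma$ to be arbitrarily close to one, and we fix a law with $\gamma4^{-R}>\rho$. For small $s>0$, set
$$\eta(y|x)=\frac1{|\mathcal Y|}\Big\{1+\frac{s}{\sqrt{dq(x)}}\,(\phi(x,y)-\phi_{\theta_0}(x))^\top F_x^+J_0^{1/2}U_x\xi_x\Big\},$$
where $F_x^+$ is the pseudo-inverse. By (A1)–(A2), $\|\eta-g_{\theta_0}\|_\infty\le C_3s$, and
$$J_0^{-1/2}(\phi_\eta-\phi_{\theta_0})(x)=sU_x\xi_x/\sqrt{dq(x)}.$$
By A.1, $\theta_\star\to0$ in probability, and so $\mathrm E[v-v^s]=s^2D/d+o(1)$.

Any $f$ yields, by projection, a vector $\hat\xi$ with $\|\phi_\eta-f\|_{\theta_0}^2\ge s^2|\xi-\hat\xi|^2/d$. Shannon's lower bound, which follows from the maximum entropy property of the Gaussian law, states that
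$$\mathsf I(\xi;\hat\xi)\ge\frac D2\log\frac{\gamma D}{\mathrm E|\xi-\hat\xi|^2}.$$
Hence $\Delta(K')\ge(s^2D/d)\,\gamma\,4^{-K'/D}$ for every $K'$.

Eventually $kM\le(pR+1)d$. Theorem 2 with $a=C_3s$ then gives
$$\mathrm E\big[\mathcal R^{\rm loc}-v^s-\rho(v-v^s)\big]\ge s^2\Big\{\frac Dd\big(\gamma4^{-R-\zeta}-\rho\big)-\zeta C_3^2\Big\}-o(1).$$
Since $D\ge d$, we can fix $\zeta$ so that the expression in braces exceeds a positive constant. Then fix $s$ with $C_3s<\min(a_0,\,1/|\mathcal Y|-\varepsilon)$. The neighborhoods that define $\mathcal R^{\rm loc}$ eventually lie in $\mathcal C$, and $v$ and $v^s$ vary by $o(1)$ on them. ∎

### A.6. Proof of Theorem 1(ii)

**Reduction to a mean.** Given an estimate $\hat\mu$ of $\mu$, let $\hat\theta$ minimize $A(\theta)-\theta^\top\hat\mu$ over $|\theta|\le C_1$. Put $\delta=\hat\theta-\theta_\star$ and $J_\star=J(\theta_\star)$. Optimality gives
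$$\{\nabla A(\hat\theta)-\nabla A(\theta_\star)\}^\top\delta\le(\hat\mu-\mu)^\top\delta.$$
By (1), $|\delta|_{J_\star}\le e^{C|\delta|}|\hat\mu-\mu|_{J_\star^{-1}}$. Since $\delta$ is bounded, a second use of (1) gives
$$2\{\mathcal L(\hat\theta)-\mathcal L(\theta_\star)\}\le|\hat\mu-\mu|^2_{J_\star^{-1}}+C|\hat\mu-\mu|^3.$$

We use the standard control variate estimate
$$\hat\mu=\mathrm E_qf+\frac1{n_1}\sum_{i>n-n_1}\{\phi(X_i,Y_i)-f(X_i)\},\tag{6}$$
where $n_1\ge n/2$, and $f$ is bounded and independent of the last $n_1$ observations. Given $f$, it is an unbiased average of bounded i.i.d. terms. Thus, uniformly over $\eta\ge\varepsilon/2$,
$$\mathcal R(\hat\theta,\eta)\le\frac n{n_1}\big\{v^s(\eta)+\mathrm E\|\phi_\eta-f\|^2_{\theta_\star}\big\}+o(1).\tag{7}$$
Rounding each addition to precision $n^{-3}$ does not affect (7), so the running sum needs $O(\log n)$ bits.

Fix a small $\zeta>0$ and take $n_1=n-2\lfloor\zeta n\rfloor$. The mean of $\phi$ over the first $\lfloor\zeta n\rfloor$ observations gives, by the same minimization, a uniformly consistent pilot estimate $\tilde\theta$. It occupies $O(\log n)$ bits. If $R=0$, we take $f=\phi_{\tilde\theta}$. Assume from now on that $R>2\zeta$.

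**The code.** Let $\hat\eta$ be a rough estimate of $\eta$, described below. Let $z_x$ be the coordinates of
$$\sqrt{dq(x)}\,J(\tilde\theta)^{-1/2}(\phi_{\hat\eta}-\phi_{\tilde\theta})(x)$$
in an orthonormal basis of $J(\tilde\theta)^{-1/2}\operatorname{range}F_x$. Then $|z_x|\le C$ and $\sum_x|z_x|^2=d\,\|\phi_{\hat\eta}-\phi_{\tilde\theta}\|^2_{\tilde\theta}$.

For a large constant $l$, pack the inputs into at most $D/(l-p)+1$ *words*, each of total dimension at most $l$. After padding with zeros, each word carries a vector $z\in\mathbb R^l$ with $|z|\le C\sqrt l$.

For fixed $r\in(0,1)$, a ball of $\mathbb R^l$ can be covered by $r^{-l}2^{o(l)}$ balls whose radius is $r$ times its own (Rogers, 1963). Take $r=2^{-(R-2\zeta)}$, and cover the $O(1/\zeta)$ centered balls of radii $\zeta\sqrt l,2\zeta\sqrt l,\dots$ needed to contain every possible $z$. For $l$ large, we obtain a code with at most $(R-\zeta)(l-p)$ bits per word and error
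$$|z-\hat z|\le r(|z|+\zeta\sqrt l).$$
Let $f$ be the function whose coordinates are $\hat z$, in the same way that $\phi_{\hat\eta}$ has coordinates $z$. It is bounded, and the triangle inequality gives
$$\|\phi_\eta-f\|_{\tilde\theta}\le r\|\phi_\eta-\phi_{\tilde\theta}\|_{\tilde\theta}+2\|\phi_{\hat\eta}-\phi_\eta\|_{\tilde\theta}+C\zeta.\tag{8}$$

**The passes.** Share the words evenly among the $k$ passes. Split the words of each pass evenly into $B$ batches, where $B$ is a constant. Split the second group of $\lfloor\zeta n\rfloor$ observations evenly into $B$ segments.

While reading a segment, tally the first $\lceil\zeta^{-2}\rceil$ labels of each input in the corresponding batch. Let $\hat\eta(\cdot|x)$ be their empirical distribution, or the uniform distribution if too few were seen. At the end of the segment, encode the batch and erase the tallies. Since $n/d\to\infty$,
$$\mathrm E\|\phi_{\hat\eta}-\phi_\eta\|^2_{\tilde\theta}\le C\zeta^2+o(1).\tag{9}$$
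In the rest of the pass, add to the running sum the terms of (6), including those of $\mathrm E_qf$, that involve the inputs of this pass. Then erase the codes.

The codes occupy at most $(R-\zeta)D/k+O(1)$ bits. For $B$ large, the tallies occupy at most $\zeta D/(2k)+O(1)$ bits. The total is $(R-\zeta/2)D/k+O(\log n)$, which is eventually at most $M$.

Combining (7)–(9) with the consistency of $\tilde\theta$, we obtain, uniformly on $\mathcal C$,
$$\mathcal R(\hat\theta,\eta)\le v^s+4^{-R}(v-v^s)+C\zeta+o(1),$$
where $C$ does not depend on $\zeta$. Letting $\zeta\to0$ slowly proves (ii).

For the last assertion of the theorem, if $kM/d\to\infty$, apply (ii) and let $R\to\infty$ slowly. Otherwise, apply (i) with $\rho=0$ along a subsequence on which $kM/D$ is bounded. ∎

### A.7. Proof of Theorem 3

Take $\theta_0=\theta_\star(\bar\eta)$, $\psi=\phi-\phi_{\bar\eta}$ and $\eta_t=\eta+\bar\eta\,t^\top\psi$. Then $\nabla_t\mu(\eta_t)=H(\bar\eta)$. By Lemma 5, it suffices to prove that, uniformly in $t$,
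$$\tfrac1n\mathrm E\big|\mathrm E[J_0^{-1/2}Z\,|\,T,\eta]\big|^2\le v^s(\bar\eta)+o(1).\tag{10}$$

Fix $t$. The score of one observation is $\psi+\psi(\bar\eta-\eta_t)/\eta_t$. Apply the construction of A.2 to $\eta_t$, with $\nu$ uniform and
$$\alpha=\varepsilon|\mathcal Y|/2,\qquad u=0,\qquad m=(2/\varepsilon)(\bar\eta-\eta_t)J_0^{-1/2}\psi .$$
Given $\eta$ and the sample, position $i$ is blank with probability $\varepsilon/\{2\eta_t(Y_i|X_i)\}$. Therefore
$$J_0^{-1/2}Z=\Psi+\mathrm E[\Xi\,|\,\text{sample},\eta],\qquad\Psi=J_0^{-1/2}\sum_i\psi(X_i,Y_i).$$
Since $\mathrm E[Z|\eta]=0$ and $T$ is a function of the sample,
$$\mathrm E[J_0^{-1/2}Z|T,\eta]=\big(\mathrm E[\Psi|T,\eta]-\mathrm E[\Psi|\eta]\big)+\big(\mathrm E[\Xi|T,\eta]-\mathrm E[\Xi|\eta]\big).$$
The first term has second moment at most $n\{v^s(\bar\eta)+o(1)\}$, because $\mathrm E\eta_t=\bar\eta+O(|t|)$. By Lemma 4(b), the second term has second moment
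$$\mathrm E\operatorname{tr}\operatorname{Cov}(\Xi|\eta)-\mathrm E\operatorname{tr}\operatorname{Cov}(\Xi|T,\eta)\le n\alpha\{\mathrm E\|m\|^2-\Delta_m(K+\zeta d)\}+C\zeta n.\tag{11}$$

Now $m(x,\cdot)$ depends only on $\eta(\cdot|x)$. For any $\hat m$, Pinsker's inequality and the independence of these distributions give
$$\mathrm E\big\|\mathrm E[m|\hat m]-\mathrm Em\big\|^2\le C\sum_xq(x)\,\mathsf I(\eta(\cdot|x);\hat m)\le\frac Cd\,\mathsf I(\eta;\hat m).$$
As $\|\mathrm Em\|=O(|t|)$, it follows that $\Delta_m(K+\zeta d)\ge\mathrm E\|m\|^2-C\zeta-o(1)$. So (11) is at most $n\{C\zeta+o(1)\}$ for every $\zeta$, and the triangle inequality proves (10).

For attainment, use (6) with $f=\phi_{\bar\eta}$ and $n_1=n$. The leading term of (7) is
$$\mathrm E_q\sum_y\eta(y|X)\,|\psi(X,y)|^2_{J(\theta_\star)^{-1}}.$$
It varies by $o(1)$ on the neighborhoods that define $\mathcal R^{\rm loc}$. Replacing $J(\theta_\star)$ by $J_0$ changes it by $o(1)$ in mean. The resulting expression is linear in $\eta$, with mean $v^s(\bar\eta)$ and variance $O(1/d)$.

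If $\bar\eta=g_{\theta_0}$, this expression differs from $v(\eta)$ by $o(1)$ in probability. Moreover $H(\bar\eta)=J_0$, so $v^s(\bar\eta)=p$. ∎
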